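# Sharp Total Variation Rates for Stationary Density Estimation in Gaussian ARCH Models, with an Application in Median Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the $\sqrt n$ rate for the stationary density of a first-order nonparametric ARCH model with Gaussian noise extends when the error is measured in $L^1$ over the whole line. Suppose that the log-volatility has uniformly bounded variation on dyadic intervals, and let $q_j=P(2^j\le |Z|<2^{j+1})$. For uniformly ergodic models, an estimator with no tuning parameter has risk of order at most $\sum_j\min\{q_j,\sqrt{q_j/n}\}$, and no estimator does better throughout a neighborhood of any such model. Under geometric strong mixing, the same estimator is $\sqrt n$-consistent if $E|\log|Z||^s<\infty$ for some $s>1$.

For classes of smooth volatilities that are of constant order on one half-line and grow like $x^p$, $p>1$, on the other, the minimax rate is parametric exactly when $p<2$. Around the exponential volatility it is $2^{-\log^*n}$, where $\log^*$ is the iterated logarithm. Finally, consider regression with these exponential ARCH errors and i.i.d. exogenous covariates with bounded density and finite variance. The error of median regression is the reciprocal of a tower of exponentials of height $\frac12\log_2n+O_p(1)$, whereas the optimal height is $\log_2n$, up to a bounded term.

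**JEL Codes:** C13; C14; C22.

**Keywords:** Density estimation; Minimax lower bound; Total variation; Median regression; ARCH models.

## 1 Introduction

In the autoregressive conditional heteroscedastic (ARCH) models of Engle (1982), each observation sets the scale of the next one. This feedback turns Gaussian shocks into heavy-tailed data. We consider the stationary nonparametric model
$$Z_i=\sigma(Z_{i-1})e_i,\qquad e_i\overset{\text{i.i.d.}}{\sim}N(0,1),\tag{1}$$
where $\sigma(\cdot)>0$ is unknown and $e_i$ is independent of the past. The data are $Z_0,\dots,Z_n$. Writing $\phi_s$ for the $N(0,s^2)$ density, the stationary density is $f_\sigma(z)=E\phi_{\sigma(Z_0)}(z)$.

Hernandez-Bejarano and Zhao (2026), hereafter HZ, study the plug-in estimator
$$\hat f_{\rm HZ}(z)=\frac1n\sum_{i=1}^n\phi_{\hat\sigma(Z_{i-1})}(z),\qquad \hat\sigma^2(x)=\frac{\sum_{i=1}^nZ_i^2K((x-Z_{i-1})/h_n)}{\sum_{i=1}^nK((x-Z_{i-1})/h_n)}.\tag{2}$$
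Their main theorem states that it converges at rate $\sqrt n$ on every bounded interval. It assumes that $\sigma$ is twice continuously differentiable and bounded away from zero, that the process is geometrically mixing, and that $E|Z|^s<\infty$ for some $s>2$. Since the model is meant to describe tails, it is natural to ask whether the rate holds on the whole line, and where it stops holding. We use the $L^1$ distance, which is twice the largest error in the probability of an event.

Parametric rates for marginal densities have been obtained by Schick and Wefelmeyer (2004) for moving averages, including in $L^1$, by Schick and Wefelmeyer (2007, 2013) for linear processes and nonparametric regression, by Truquet (2019) for parametric conditional means and variances, and by Stachurski and Martin (2008), in $L^1$, for simulation from a known transition density. Deng et al. (2026) give lower bounds for estimating the volatility map itself. For independent draws from a discrete law $(q_j)$, the quantity $\sum_j\min\{q_j,\sqrt{q_j/n}\}$ governs the error of the empirical distribution [Berend and Kontorovich (2013)], and related minimax bounds are in Cohen et al. (2020). We know of no earlier matching bounds in $L^1(\mathbb R)$ for model (1).

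This paper has two goals. The first is to provide such bounds. Under uniform ergodicity and a bounded variation condition, we show that the density $f_\sigma$ has the same rate as the discrete law of $\lfloor\log_2|Z|\rfloor$. We then compute the minimax rate for volatilities that grow on one side only. One of these is $\sigma(x)=\exp(\alpha_0+\alpha_1x)$, which is Model 3 in the simulations of HZ. Around it, the minimax rate is slower than the reciprocal of any fixed iterate of the logarithm.

The second goal is to show that the same model is at the opposite extreme for the quantile regression application of HZ. Median regression converges faster than any fixed iterate of the exponential, and yet is far from optimal.

Section 2 presents the results: general bounds in Subsection 2.1, explicit rates in Subsection 2.2, and regression in Subsection 2.3. Section 3 applies them to the three models simulated by HZ and gives a lower bound for the estimator (2). Proofs are in Section A.

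## 2 Main results

Throughout, $\|\cdot\|_1$ is the norm of $L^1(\mathbb R)$, and an estimator is a measurable function of the data. We write $a\asymp b$ if $a/b$ lies between two positive constants. Let $T_0=1$, $T_{k+1}=\exp(T_k)$, and $\log^*x=\min\{k\ge0:T_k\ge x\}$.

### 2.1 Stationary density estimation on the whole line

For $j\in\mathbb Z$, call $[2^j,2^{j+1})$ and its mirror image the two *shells* of order $j$. Let $V_j$ be the larger of the total variations of $\log\sigma$ over these shells. Define
$$q_j=P(2^j\le|Z_0|<2^{j+1}),\qquad \psi_n(t)=\min\{t,\sqrt{t/n}\},\qquad r_n(\sigma)=\sum_{j\in\mathbb Z}\psi_n(q_j).$$

Let $u_R$ be the uniform density on $[-R,R]$. If $R$ is the Euclidean norm of three independent $N(0,s^2)$ variables, then $Eu_R=\phi_s$. This classical identity is a form of Archimedes' theorem on the sphere. Unbiased estimation of a normal density goes back to Kolmogorov (1950). We apply the identity to triples of observations with nearby lagged values.

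*Step 1.* For $i=1,\dots,n$, let $S$ be the shell containing $Z_{i-1}$, and let $S'=\{x/2:x\in S\}$. Let $t$ be the number of terms among $Z_0,\dots,Z_{i-1}$ that lie in $S\cup S'$. Partition $S$ into $2^{\lfloor\log_4t\rfloor}$ intervals of equal length. The one containing $Z_{i-1}$ is the *label* $I_i$ of the index $i$.

*Step 2.* Among the indices with a given label, put the first three in one group, the next three in another, and so on. Set
$$\hat f_n=\frac3n\sum_{G\text{ complete}}u_{R_G},\qquad R_G^2=\sum_{i\in G}Z_i^2.\tag{3}$$

We use one of the following dependence conditions.

**Assumption 1.** The process is stationary, with strong mixing coefficients $\alpha(k)\le C\rho^k$ for some $\rho\in(0,1)$.

**Assumption 2.** The process is stationary and $M(\sigma):=\sum_{k\ge0}\Delta_k<\infty$. Here $\Delta_k=\sup_{x,y}d_{\rm TV}\{P^k(x,\cdot),P^k(y,\cdot)\}$, and $P$ is the transition kernel of (1).

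Assumption 1 is the mixing condition of HZ. Assumption 2 is uniform ergodicity, which is stronger. It holds whenever $\sigma$ is continuous and bounded above on a half-line, however fast it grows on the other one; see Lemma 2.

**Theorem 1.** *(i) Under Assumption 2, for an absolute constant $C$ and all $n\ge1$,*
$$E\|\hat f_n-f_\sigma\|_1\le C\sum_j\min\Big\{q_j,\ (1+V_j)\sqrt{M(\sigma)(q_{j-1}+q_j)/n}\Big\}.\tag{4}$$
*If $V=\sup_jV_j<\infty$, the right side is at most $2C(1+V)\sqrt{M(\sigma)}\,r_n(\sigma)$.*

*(ii) Under Assumption 1, if $V<\infty$ and $E|\log|Z_0||^s<\infty$ for some $s>1$, then $E\|\hat f_n-f_\sigma\|_1\le Cn^{-1/2}$. Here $C$ depends only on $s$, the mixing constants, and bounds for $V$ and the logarithmic moment.*

Part (ii) replaces both the volatility floor and the moment condition of HZ by one logarithmic moment. The condition $V<\infty$ is global, so it does not follow from differentiability. It holds if $x\sigma'(x)/\sigma(x)$ is bounded, and it also allows jumps. The conclusion is a risk bound, and we do not claim a limit distribution.

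For the lower bound, fix a volatility $\sigma_*$ and $\epsilon\in(0,1)$. Let $\mathcal N_n(\sigma_*,\epsilon)$ consist of the functions
$$\sigma=\sigma_*\exp\{W(\log\sigma_*)\},\qquad W\in C^\infty,\quad |W|,|W'|,|W''|\le\epsilon,$$
that satisfy $M(\sigma)\le8M(\sigma_*)$ and $r_n(\sigma)\le2r_n(\sigma_*)$. These functions have the smoothness and the intervals of monotonicity of $\sigma_*$. The two restrictions exclude models that are harder merely because they mix more slowly or have heavier tails.

**Theorem 2.** *Let $\sigma_*$ satisfy Assumption 2. There is $c>0$, depending only on $\epsilon$ and $M(\sigma_*)$, such that for all $n\ge1$,*
$$\inf_{\tilde f}\ \sup_{\sigma\in\mathcal N_n(\sigma_*,\epsilon)}E_\sigma\|\tilde f-f_\sigma\|_1\ge c\,r_n(\sigma_*).$$

As $n$ grows, $\sqrt n\,r_n(\sigma_*)$ increases to $\sum_j\sqrt{q_j}$. Also, $V_j(\sigma)\le2V_j(\sigma_*)$ on the neighborhood. The two theorems therefore give the following criterion.

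**Corollary 1.** *If $\sigma_*$ satisfies Assumption 2 and $\sup_jV_j<\infty$, the minimax risk over $\mathcal N_n(\sigma_*,\epsilon)$ is of exact order $r_n(\sigma_*)$, and (3) attains this order. The risk is $O(n^{-1/2})$ if and only if $\sum_j\sqrt{q_j}<\infty$ under $\sigma_*$.*

Intuitively, each order of magnitude of the volatility is a separate estimation problem. A level of probability $q$ is visited about $nq$ times. Its contribution to the density can be learned to relative accuracy $\min\{1,(nq)^{-1/2}\}$, which costs $\psi_n(q)$. The upper bound must handle the fact that each observation is both a response and a covariate. The lower bound must handle the fact that the $q_j$ cannot be varied freely, because a change of $\sigma$ at one level propagates to the others.

### 2.2 Minimax rates under one-sided volatility growth

Fix $\epsilon>0$. For $p>1$, fix a positive $C^2$ function $\sigma_p$ that equals $1$ for $x\le0$ and $x^p$ for $x\ge2$. Also fix $\alpha_0\in\mathbb R$ and $\alpha_1>0$. With $w$ ranging over $C^2$ functions, define
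$$\mathcal P_p=\big\{\sigma_p\exp(w):\ |w(x)|,|xw'(x)|\le\epsilon\text{ for all }x\big\},$$
$$\mathcal E=\big\{x\mapsto\exp(\alpha_0+\alpha_1x+w(x)):\ |w|,|w'|,|w''|\le\epsilon\big\}.$$
The constant $M(\sigma)$ is bounded on each class. Members of $\mathcal P_p$ also satisfy the smoothness and floor conditions of HZ. Write $\mathcal R_n(\mathcal C)=\inf_{\tilde f}\sup_{\sigma\in\mathcal C}E_\sigma\|\tilde f-f_\sigma\|_1$.

**Theorem 3.** *As $n\to\infty$,*
$$\mathcal R_n(\mathcal P_p)\asymp\begin{cases}n^{-1/2},&1<p<2,\\ n^{-1/2}\log n,&p=2,\\ n^{-1/(1+\log_2p)},&p>2,\end{cases}\qquad\qquad \mathcal R_n(\mathcal E)\asymp2^{-\log^*n}.$$
*The estimator (3) attains all these rates.*

The threshold $p=2$ has a simple explanation. A run of $k$ positive shocks has probability $2^{-k}$ and spreads its mass over about $p^k$ shells. It therefore adds about $(p/2)^{k/2}$ to $\sum_j\sqrt{q_j}$. In the exponential model the same run can climb to about $T_k$, so runs longer than about $\log^*n$ reach more shells than there are observations.

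On $\mathcal P_2$, the moment $E|\log|Z||^s$ is bounded for every $s<1$, by (12) below and the floor. Hence the threshold $1$ for $s$ in Theorem 1(ii) cannot be lowered, whatever estimator is used.

### 2.3 Quantile regression with exponential ARCH errors

Consider observations $(X_i,Y_i)$, $0\le i\le n$, from
$$Y_i=X_i^T\beta+Z_i,\qquad\beta\in\mathbb R^d,\tag{5}$$
where $\{Z_i\}$ is the stationary process (1) with $\sigma\in\mathcal E$.

**Assumption 3.** The $X_i$ are i.i.d. and independent of $\{Z_i\}$, with $E\|X_0\|^2<\infty$. The first coordinate is $1$, and the other coordinates, if any, have a bounded joint density.

Let $\hat\beta$ be any median regression estimator, that is, a minimizer of $\sum_{i=1}^n|Y_i-X_i^Tb|$. For a second estimator $\check\beta$, select the $d$ indices $i\in\{1,\dots,n\}$ with the smallest $Y_{i-1}$, and solve the $d$ equations $Y_i=X_i^Tb$. We measure accuracy by the *height*
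$$H(\tilde\beta)=\log^*\big(1/\|\tilde\beta-\beta\|\big).$$
Thus $H(\tilde\beta)>k$ means $\|\tilde\beta-\beta\|<1/T_k$.

**Theorem 4.** *In model (5), under Assumption 3:*

*(i) $H(\hat\beta)=\frac12\log_2n+O_p(1)$.*

*(ii) $H(\check\beta)\ge\log_2n-O_p(1)$, uniformly for $\beta$ in bounded sets.*

*(iii) For every ball $\mathcal B\subset\mathbb R^d$ there are $C$ and $k_0$ such that every estimator $\tilde\beta$, even one that knows $\sigma$, satisfies*
$$\inf_{\beta\in\mathcal B}P_\beta\{H(\tilde\beta)>k\}\le Cn2^{-k}\qquad(n\ge1,\ k\ge k_0).$$

By (ii) and (iii), the optimal height is $\log_2n$ up to a bounded term. An exact fit through $d$ points attains it, while median regression attains half of it.

It is known that the behavior of the error distribution at zero determines the rate of median regression [Knight (1998)]. Regression with a hidden subset of precise independent observations is studied by Compton and Schramm (2026). Here the dynamics both create the precise observations and reveal where they are.

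## 3 Examples

Models 1 and 2 of HZ are $\sigma(x)=(\alpha_0+\alpha_1x^2)^{1/2}$ and $\sigma(x)=\alpha_0+\alpha_1|x|$, with positive coefficients. Both have a floor and $V<\infty$. Both satisfy $\sigma(x)\le C+b|x|$, with $b=\sqrt{\alpha_1}$ and $b=\alpha_1$ respectively. Suppose that the stationarity condition $E\log|be_1|<0$ holds. Then, for small $s>0$,
$$E(|Z_1|^s\mid Z_0)\le C+\lambda|Z_0|^s,\qquad\lambda=E|be_1|^s<1.\tag{6}$$
The transition density is continuous and positive, so the drift criterion [Meyn and Tweedie (2009), Theorem 15.0.1] gives Assumption 1 and $E|Z|^s<\infty$. By Theorem 1(ii), the estimator (3) is $\sqrt n$-consistent in $L^1$, even when the variance is infinite. This is not true of (2) with the bandwidths that HZ allow.

**Proposition 1.** *In Model 1, let $\alpha_1>1$ and $E\log(\alpha_1e_1^2)<0$. Let $K\ge0$ have bounded support with $K(0)>0$, and let $h_n=O(n^{-1/4})$. Then $E\|\hat f_{\rm HZ}-f_\sigma\|_1\ge cn^{-\theta}$ for some $c>0$, some $\theta<1/2$ and all large $n$.*

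Model 3 is the center of $\mathcal E$. HZ take $\alpha_0<0$ in order to avoid infinite variance. Lemma 4 shows that, for every $\alpha_0$,
$$P(|Z|>x)\asymp P(|Z|<1/x)\asymp2^{-\log^*x}\qquad(x\to\infty).$$
So even $E\log(1+|Z|)$ is infinite, and the density is unbounded at zero. These statements are asymptotic. We do not claim that they are visible at the parameter values and sample sizes simulated by HZ.

## Appendix

## A Proofs

The letters $c$ and $C$ denote positive constants whose values may change. Write $\psi=\psi_n$. This function is increasing, concave, subadditive and 1-Lipschitz, and $\psi(at)\le\max(a,\sqrt a)\psi(t)$. Every $f_\sigma$ is positive, even, and nonincreasing in $|z|$.

We use the standard properties of the coefficients $\Delta_k$. They are nonincreasing and submultiplicative, and $\|gP^k\|_1\le\Delta_k\|g\|_1$ when $\int g=0$. If $\Delta_m\le1-\delta$, a unique stationary law exists and $M(\sigma)\le m/\delta$. For $0\le h\le1$ we have $|\mathrm{Cov}\{h(Z_0),h(Z_k)\}|\le\Delta_kEh(Z_0)$, so
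$$\mathrm{Var}\sum_{i=1}^nh(Z_i)\le2M(\sigma)\,nEh(Z_0).\tag{7}$$

**Lemma 1.** *Let $\chi$ be the norm of a standard normal vector in $\mathbb R^3$, and let $\gamma_s(z)=(2s)^{-1}\exp\{-z^2/(4s^2)\}$. Then*
$$Eu_{s\chi}=\phi_s,\qquad Eu_{s\chi}^2\le\gamma_s^2,\qquad\phi_s\le\gamma_s,$$
$$\|\phi_s-\phi_t\|_1\le|\log(s/t)|,\qquad\|u_s-u_t\|_1\le2|\log(s/t)|.$$
*Also, $\int\sup_{a\le s\le b}\gamma_s\le6\{1+\log(b/a)\}$.*

*Proof.* The density of $\chi$ is $2x^2\phi_1(x)$ on $x>0$. Integration gives the identity, and also $Eu^2_{s\chi}(z)=(2s)^{-2}P(|e_1|\ge|z|/s)\le\gamma_s^2(z)$. The third bound is immediate. Next,
$$\dot\phi_s(z):=\frac{\partial\phi_s(z)}{\partial\log s}=(z^2/s^2-1)\phi_s(z)$$
has $L^1$ norm $4\phi_1(1)<1$. For $s<t$ we have $\|u_s-u_t\|_1=2(1-s/t)$. Finally, $\sup_{a\le s\le2a}\gamma_s\le2\gamma_{2a}$, whose integral is $2\sqrt\pi$, and at most $1+\log_2(b/a)$ such ranges cover $[a,b]$. □

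**Lemma 2.** *Suppose that $\sigma\le B$ on $(-\infty,0)$ and $1/B\le\sigma\le B$ on $[-1,1]$. Then $M(\sigma)\le3/\delta$ and $f_\sigma\ge\delta\phi_{1/B}$, where $\delta>0$ depends only on $B$. The same holds with $(0,\infty)$ in place of $(-\infty,0)$.*

*Proof.* From any starting point, $Z_1<0$ with probability $1/2$. Given this, $|Z_2|\le1$ with probability at least $P(|e_1|\le1/B)$. Given that, $Z_3$ has density at least $B^{-2}\phi_{1/B}$. So $P^3(x,\cdot)$ has density at least $\delta\phi_{1/B}$ for all $x$. The other half-line is symmetric. □

Fix a $C^\infty$ function $b$ with $0\le b\le1$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For a stationary model $\sigma_*$, put
$$b_j(x)=b(\log_2\sigma_*(x)-j),\qquad p_j=Eb_j(Z_0).$$

**Lemma 3.** *We have $\sum_j\psi(p_j)\asymp r_n(\sigma_*)$, with absolute constants.*

*Proof.* Let $a_k=P(2^{k-1}<|e_1|<2^{k+1})$. Conditioning on $\lfloor\log_2\sigma_*(Z_0)\rfloor$ gives $q_j\le\sum_lp_la_{j-l}$. Hence $r_n(\sigma_*)\le\sum_k\sqrt{a_k}\sum_l\psi(p_l)$, and $\sum_k\sqrt{a_k}<\infty$.

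Conversely, $b_j(Z_0)>0$ and $1\le|e_1|\le2$ imply $2^{j-1}<|Z_1|<2^{j+3}$. So $p_j\le C(q_{j-1}+\dots+q_{j+2})$, and subadditivity applies. □

For the tail bounds, extend the stationary process to $i\in\mathbb Z$. Let $L$ be the length of the initial run of positive terms in $e_{-1},e_{-2},\dots$. Then $P(L=m)=2^{-m-1}$, $L$ is independent of $(|e_i|)_i$, and $Z_{-L-1}<0$.

**Lemma 4.** *Uniformly over $\sigma\in\mathcal E$ and $k\ge0$, $P(|Z_0|>T_k)\asymp P(|Z_0|<1/T_k)\asymp2^{-k}$.*

*Proof.* By Lemma 2, it suffices to treat large $k$. We have $|\log\sigma(x)-\alpha_1x|\le C$. Let $B=\max(2,3\alpha_1,3/\alpha_1)$. For all $l$ at least some $l_0$,
$$Z_{i-1}\le T_l/B,\quad|e_i|\le T_{l+1}^{1/3}\quad\Longrightarrow\quad|Z_i|\le CT_{l+1}^{2/3}\le T_{l+1}/B,$$
$$Z_{i-1}\ge BT_l,\quad e_i\ge1/T_{l+1}\quad\Longrightarrow\quad Z_i\ge cT_{l+1}^2\ge BT_{l+1}.$$

Suppose that $L=m\le k-l_0-1$. By the first implication, $|Z_0|\le T_k$ unless $|e_{l-k}|>T_l^{1/3}$ for some $l\in[k-m,k]$. That exception has probability at most $C4^{m-k}$. Therefore
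$$P(|Z_0|>T_k)\le\sum_m2^{-m}\min(1,C4^{m-k})\le C2^{-k}.$$
The second implication gives
$$P(Z_0\ge BT_{l+1})\ge\tfrac12(1-1/T_{l+1})P(Z_0\ge BT_l).$$
The product of the factors $1-1/T_{l+1}$ is positive, and $P(Z_0\ge BT_{l_0})\ge c$ by Lemma 2. This proves the matching lower bound.

For large $k$, the conditions $|Z_0|\le T_k$ and $|e_1|\ge1/T_k$ imply $|Z_1|\ge1/T_{k+2}$. The conditions $Z_0<-T_{k+1}$ and $|e_1|\le1$ imply $|Z_1|<1/T_k$. Together with the symmetry of $f_\sigma$, these give the bounds near zero. □

**Proof of Theorem 1.** We first construct the process in a convenient way, adapting the array representation of a Markov chain in Billingsley (1961). A potential group is a pair $G=(I,m)$, standing for the $m$th group with label $I$. Attach to each $G$ an independent standard normal vector $\eta_G\in\mathbb R^3$. Draw $Z_0$ from $f_\sigma$, independently of these vectors. At time $i$, let $e_i$ be the first unused coordinate of $\eta_G$, where $G$ is the group of $i$. That group is determined by $Z_0,\dots,Z_{i-1}$, so the process has the law (1).

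Let $\tau_G$ be the first index of $G$. Let $s_I$ be the value of $\sigma$ at the midpoint of $I$, and write $s_G=s_I$ when $G$ has label $I$.

Fix a shell $S$ of order $j$. In what follows, $i\le n$ ranges over the indices with $Z_{i-1}\in S$, and $G$ over the groups with label in $S$. Define
$$A_1=nE[1_S(Z_0)\phi_{\sigma(Z_0)}],\qquad A_2=\sum_i\phi_{\sigma(Z_{i-1})},\qquad A_3=3\sum_{\tau_G\le n}\phi_{s_G},$$
$$A_4=3\sum_{\tau_G\le n}u_{s_G\|\eta_G\|},\qquad A_5=3\sum_{G\text{ complete}}u_{R_G}.$$
Summing $A_5-A_1$ over all shells gives $n(\hat f_n-f_\sigma)$. Since $P(Z_0\in S)=q_j/2$, we always have $E\|A_5-A_1\|_1\le nq_j$. Now assume that $V_j<\infty$.

*Grouping error.* Let $N$ count the terms of $Z_0,\dots,Z_{n-1}$ in $S\cup S'$. Then $E\sqrt N\le\sqrt{n(q_{j-1}+q_j)}$. At most $\sum_{r\ge0:\,4^r\le N}2^r\le2\sqrt N$ labels are used in $S$, and each has at most one incomplete group.

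Let $\mathrm{osc}(I)$ be the oscillation of $\log\sigma$ on $I$, and let $B=\sum_i\mathrm{osc}(I_i)$. A complete group with label $I$ satisfies $|\log R_G-\log(s_G\|\eta_G\|)|\le\mathrm{osc}(I)$. By Lemma 1,
$$\|A_2-A_3\|_1+\|A_4-A_5\|_1\le3B+10\sqrt N.$$

To bound $EB$, let $t_k$ be one plus the number of terms of $Z_0,\dots,Z_{k-1}$ in $S\cup S'$, and let $r_k=\lfloor\log_4t_k\rfloor$. Condition on $Z_0,\dots,Z_{k-1}$. The density of $Z_k$ is then nonincreasing in $|z|$. So each of the $2^{r_k}$ equal parts of $S$ has probability at most $2^{1-r_k}$ times that of $S'$. The oscillations on these parts add up to at most $V_j$. Hence
$$EB\le2V_j\,E\sum_{k=0}^{n-1}2^{-r_k}1\{Z_k\in S'\}\le2V_j\,E\sum_{t=1}^N\frac2{\sqrt t}\le8V_jE\sqrt N.$$

*Noise within groups.* Let $\Gamma=\sup_{x\in S}\gamma_{\sigma(x)}$. Lemma 1 gives $\int\Gamma\le6(1+V_j)$. Fix $z$, and put $D_G=u_{s_G\|\eta_G\|}(z)-\phi_{s_G}(z)$. Then $ED_G=0$ and $ED_G^2\le\Gamma(z)^2$.

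The vector $\eta_{G'}$ is not used before time $\tau_{G'}$. For $G\ne G'$, the variable $D_G1\{\tau_G<\tau_{G'}\le n\}$ is therefore a function of $Z_0$ and the other vectors, and is independent of $D_{G'}$. Likewise, $\{\tau_G\le n\}$ is independent of $D_G$. All cross terms vanish, so
$$E\{A_4(z)-A_3(z)\}^2=9\sum_GP(\tau_G\le n)ED_G^2\le9nq_j\Gamma(z)^2.$$
Taking square roots and integrating gives $E\|A_4-A_3\|_1\le18(1+V_j)\sqrt{nq_j}$.

*Sampling error.* Apply (7) to $h(x)=1_S(x)\phi_{\sigma(x)}(z)/\Gamma(z)$, take square roots and integrate. This gives
$$E\|A_2-A_1\|_1\le6(1+V_j)\sqrt{2M(\sigma)nq_j}.$$
Adding the three estimates and summing over shells proves (4). The second claim in (i) follows from the subadditivity of $\psi$.

Under Assumption 1, only the last estimate changes. The lag-$k$ covariance of $h$ is at most $\min\{q_j,4\alpha(k)\}$ in absolute value, so $C\log(2/q_j)$ replaces $M(\sigma)$. The risk is thus at most $Cn^{-1/2}\sum_jq_j^\theta$ for any fixed $\theta\in(0,1/2)$. Choose $\theta>1/(1+s)$. By Hölder's inequality,
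$$\sum_jq_j^\theta\le\Big\{\sum_jq_j(1+|j|)^s\Big\}^\theta\Big\{\sum_j(1+|j|)^{-s\theta/(1-\theta)}\Big\}^{1-\theta}<\infty.$$
This proves (ii). □

**Proof of Theorem 2.** We combine Assouad's method [Tsybakov (2009), Chapter 2] with the stationarity equation. Write $M=M(\sigma_*)$, and let $f_*$ and $P_*$ be the stationary density and the kernel of $\sigma_*$.

*Alternatives.* Let $B_j=\{z:2^{j-D}\le|z|<2^{j+D}\}$. By scaling, there is an absolute integer $D\ge2$ such that
$$\int_{B_j^c}|\dot\phi_s|\le\frac1{44}\qquad\text{for all }s\in[2^{j-1},2^{j+3}].$$
By Lemma 3, some residue class modulo $2D$ contains a finite set $J$, with $p_j>0$ on $J$, such that
$$\Psi:=\sum_{j\in J}\psi(p_j)\asymp r_n(\sigma_*)$$
with absolute constants. For $j\in J$, the sets $B_j$ are disjoint, and so are the sets $\{b_j>0\}$. In particular, $\Psi\le1$.

Let $0<\eta\le1/(20M)$ and $\delta_j=\eta\psi(p_j)/p_j$. Then $\delta_j\le\eta$ and $np_j\delta_j^2\le\eta^2$. For $\omega\in\{0,1\}^J$, define
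$$\sigma_\omega=\sigma_*\exp\Big(\sum_{j\in J}\omega_j\delta_jb_j\Big),$$
with kernel $P_\omega$. Lemma 1 gives $\|P_\omega(x,\cdot)-P_*(x,\cdot)\|_1\le\eta$.

For $m=\lfloor4M\rfloor$ we have $\Delta_m(P_*)\le M/(m+1)\le1/4$. Hence $\Delta_m(P_\omega)\le1/4+m\eta\le1/2$. So $\sigma_\omega$ has a stationary density $f_\omega$, and $M(\sigma_\omega)\le8M$. Write
$$g_\omega:=f_*(P_\omega-P_*)=\sum_{j\in J}\omega_j\mu_j,\qquad\mu_j=\int f_*(x)\int_0^{\delta_jb_j(x)}\dot\phi_{\sigma_*(x)\exp(t)}\,dt\,dx.$$
The function $\mu_j$ is $\eta\psi(p_j)$ times an average of $\dot\phi_s$ over $s\in[2^{j-1},2^{j+3}]$. Thus $\|g_\omega\|_1\le\eta\Psi$.

Iterating $f_\omega-f_*=g_\omega+(f_\omega-f_*)P_\omega$ gives the usual perturbation bound [compare Mitrophanov (2005)]
$$\|f_\omega-f_*\|_1\le8M\eta\Psi.\tag{8}$$
Since $\psi$ is 1-Lipschitz, (8) also bounds $|r_n(\sigma_\omega)-r_n(\sigma_*)|$. Therefore every $\sigma_\omega$ lies in $\mathcal N_n(\sigma_*,\epsilon)$ once $\eta$ is small in terms of $\epsilon$ and $M$.

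*Separation.* For $s$ in the above range, put $t=2^j/s\in[1/8,2]$. Then $\int_{|z|>2^j}\dot\phi_s=2t\phi_1(t)\ge1/11$. So $\|\mu_j\|_1\ge\eta\psi(p_j)/11$. Because the $B_j$ are disjoint,
$$\|g_\omega-g_{\omega'}\|_1\ge\sum_{j:\,\omega_j\ne\omega_j'}\Big(\|\mu_j\|_1-2\int_{B_j^c}|\mu_j|\Big)\ge\frac\eta{22}\sum_{j:\,\omega_j\ne\omega'_j}\psi(p_j).\tag{9}$$

Stationarity gives $f_\omega-f_\omega P_*=g_\omega+(f_\omega-f_*)(P_\omega-P_*)$. By (8), any estimator $\tilde f$ then satisfies
$$\|\tilde f-\tilde fP_*-g_\omega\|_1\le2\|\tilde f-f_\omega\|_1+8M\eta^2\Psi.$$
Let $\hat\omega$ minimize the left side over $\omega$. By (9) and the triangle inequality,
$$\frac\eta{22}\sum_{j\in J}\psi(p_j)1\{\hat\omega_j\ne\omega_j\}\le4\|\tilde f-f_\omega\|_1+16M\eta^2\Psi.\tag{10}$$

*Testing.* Call $j$ *good* for $\omega$ if $\int b_jf_\omega\le2p_j$. Every other $j$ satisfies $\psi(p_j)\le p_j<\int b_j(f_\omega-f_*)$. By (8), the weights $\psi(p_j)$ of those indices add up to at most $\Psi/2$. So the good indices carry weight at least $\Psi/2$.

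Let $Q_\omega$ be the law of the data, and let $\omega^j$ be $\omega$ with its $j$th coordinate changed. For $|t|\le1/2$, the Kullback–Leibler divergence of $\phi_s$ from $\phi_{s\exp(t)}$ is $t+\{\exp(-2t)-1\}/2\le2t^2$.

Start the chains with kernels $P_\omega$ and $P_{\omega^j}$ from the same density $f_\omega$. If $j$ is good, the divergence of the first path law from the second is at most $2n\delta_j^2\int b_jf_\omega\le4\eta^2$. We apply Pinsker's inequality, and then use (8) to change the second initial law:
$$d_{\rm TV}(Q_\omega,Q_{\omega^j})\le\sqrt2\eta+8M\eta\le\tfrac12.$$
Pairing $\omega$ with $\omega^j$ now gives
$$2^{-|J|}\sum_\omega\sum_j\psi(p_j)Q_\omega(\hat\omega_j\ne\omega_j)\ge2^{-|J|}\sum_\omega\sum_j\psi(p_j)\frac{1-d_{\rm TV}(Q_\omega,Q_{\omega^j})}2\ge\frac\Psi8.\tag{11}$$
By (10) and (11), some $\omega$ has risk at least $\frac14\eta\Psi(1/176-16M\eta)$. A sufficiently small fixed $\eta$ completes the proof. □

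**Proof of Theorem 3.** Lemma 2 bounds $M(\sigma)$ on each class. For small $\epsilon'$, each class contains the neighborhoods $\mathcal N_n(\sigma_*,\epsilon')$ of its center $\sigma_*$. So Theorems 1(i) and 2 apply.

*Polynomial growth.* Here $V$ is bounded on the class. Put $a=1/\log_2p$, so that $p^a=2$, and let $\Lambda_n=\sum_{j\ge1}\psi(j^{-1-a})$. Splitting the sum at $j=n^{1/(1+a)}$ shows that $\Lambda_n$ has the three orders in the theorem. It remains to prove that $r_n(\sigma)\le C\Lambda_n$ on $\mathcal P_p$ and that $r_n(\sigma_p)\ge c\Lambda_n$.

Let $U_i=\log\max(|Z_i|,1)$ and $\xi_i=C+\log\max(|e_i|,1)$. Then $U_i\le pU_{i-1}1\{Z_{i-1}>0\}+\xi_i$. On $\{L=m\}$, it follows that
$$U_0\le p^m\sum_{l=0}^mp^{-l}\xi_{l-m}.$$
For fixed $m$, the sum is independent of $L$. By Minkowski's inequality, its moment of order $1+a$ is bounded in $m$. Hence, for $u\ge1$,
$$P(U_0>u)\le\sum_m2^{-m}\min\{1,C(p^m/u)^{1+a}\}\le Cu^{-a}.\tag{12}$$
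By concavity, $\sum_{2^k\le j<2^{k+1}}\psi(q_j)\le C2^k\psi(2^{-k(1+a)})$ for $k\ge0$. For $j\le0$, the floor gives $q_j\le C2^j$. Summing proves $r_n(\sigma)\le C\Lambda_n$.

For the lower bound, take $\sigma=\sigma_p$ and $B=\sum_{i\ge1}ip^{-i}$. The event
$$F_k=\{\exp(-i)\le e_i\le\exp(i)\text{ for }1\le i\le k\}$$
has probability at least $c2^{-k}$. Suppose that $F_k$ occurs and $Z_0\ge\exp(B+1)$. By induction, $Z_i\ge2$ for all $i\le k$, and
$$\log Z_i=p^i(\log Z_0+\zeta_i),\qquad\zeta_i=\sum_{l=1}^ip^{-l}\log e_l,\qquad|\zeta_i|\le B.$$

For large $j$, choose $k$ with $2B+1\le p^{-k}j\log2<(2B+1)p$. Given shocks in $F_k$, we have $Z_k\in[2^j,2^{j+1})$ whenever $\log Z_0$ lies in a certain interval of length $p^{-k}\log2$. This interval is contained in the fixed set $[B+1,(2B+1)p+B+1]$. Since $f_\sigma$ is bounded below on compact sets,
$$q_j\ge c(2p)^{-k}\ge cj^{-1-a}.$$
Thus $r_n(\sigma_p)\ge c\Lambda_n$.

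*Exponential growth.* Let $k=\log^*n$, so that $T_{k-2}<\log n$ and $n\le T_k$. There are $O(\log\log n)$ shells that meet $\{1/\log n\le|x|\le\log n\}$, and on them $V_j\le C\log n$. They contribute $O(n^{-1/2}\log^2n)$ to (4). By Lemma 4, the other shells have total probability $O(2^{-k})$. This proves the upper bound.

At the center of $\mathcal E$, the function $b_j$ vanishes outside a bounded distance from $j\log2/\alpha_1$. Monotonicity gives $f_*(x)\le1/(2|x|)$, so $p_j\le C/j$ for $j\ge1$. Hence $\psi(p_j)=p_j$ for $j\ge Cn$. By Lemmas 3 and 4, for large $n$,
$$r_n(\sigma_*)\ge c\sum_{j\ge Cn}p_j\ge cP(Z_0>C'n)\ge cP(Z_0>T_{k+1})\ge c2^{-k}.\qquad\square$$

**Proof of Theorem 4.** We begin with three facts.

First, for unit vectors $u$ and $0<t<1/2$,
$$P(|X_0^Tu|\le t)\le Ct^{2/(d+1)}.\tag{13}$$
To see this, let $R=t^{-1/(d+1)}$, and note that $P(\|X_0\|>R)\le CR^{-2}$. On $\{\|X_0\|\le R\}$, the event in (13) is empty if the non-intercept part of $u$ has norm below $1/(4R)$. Otherwise it confines the covariates to a set of volume at most $CR^{d-1}t$.

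Second, by (7) and Chebyshev's inequality, a set of stationary probability $q$ is visited at least $nq/2$ times in $n$ steps, except with probability at most $C/(nq)$.

Third, the event $\Omega_n=\{\|X_i\|\le n\text{ and }|e_i|\le n\text{ for }0\le i\le n\}$ has probability tending to one.

In (i) and (ii), $m$ is a large fixed integer, $n\to\infty$, and the constants do not depend on $m$. For each choice of $k$ made there, $T_{k-1}$ exceeds every power of $n$ eventually.

*(i)* Let $k=\lfloor\frac12\log_2n\rfloor-m$ and $\mathcal A=\{1\le i\le n:|Z_i|<1/T_{k+1}\}$. By Lemma 4 and the second fact, $|\mathcal A|\ge c2^m\sqrt n$ with probability tending to one. For any $v$,
$$\sum_{i=1}^n\big(|Z_i-X_i^Tv|-|Z_i|\big)\ge\sum_{i\in\mathcal A}\big(|X_i^Tv|-2|Z_i|\big)-v^T\xi,\qquad\xi=\sum_{i\notin\mathcal A}X_i\,\mathrm{sign}(Z_i).$$
By conditional symmetry, the terms of $\xi$ are martingale differences, so $E\|\xi\|^2\le Cn$.

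Given $\{Z_i\}$, the regressors indexed by $\mathcal A$ are i.i.d. The uniform law of large numbers on the unit sphere and (13) give $\sum_{i\in\mathcal A}|X_i^Tv|\ge c|\mathcal A|\|v\|$ for all $v$, with probability tending to one. Also, $T_k/T_{k+1}\to0$.

On the sphere $\|v\|=1/T_k$, the right side is therefore at least $\|v\|(c2^m\sqrt n-\|\xi\|)$. This is positive with probability at least $1-C4^{-m}-o(1)$. By convexity, $H(\hat\beta)>k$ on that event.

Next, let $k=\lceil\frac12\log_2n\rceil+m$, and suppose that $H(\hat\beta)>k$ and $\Omega_n$ occurs. Since $n/T_k\le1/T_{k-1}$, the $i$th residual has the sign of $Z_i$ whenever $|Z_i|\ge1/T_{k-1}$. Optimality of the intercept provides numbers $s_i\in[-1,1]$ that sum to zero and equal the signs of the nonzero residuals. Hence
$$\Big|\sum_{i=1}^n\mathrm{sign}(Z_i)\Big|\le2\,\#\{1\le i\le n:|Z_i|<1/T_{k-1}\}.$$
The signs are independent and symmetric, and the right side has mean at most $C2^{-m}\sqrt n$. Compare each side with $2^{-m/2}\sqrt n$, using the central limit theorem and Markov's inequality. This gives $P\{H(\hat\beta)>k\}\le C2^{-m/2}+o(1)$, which completes (i).

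*(ii)* Let $k=\lfloor\log_2n\rfloor-m$. By Lemma 4 and the second fact, with probability at least $1-C2^{-m}$, at least $d$ of $Z_0,\dots,Z_{n-1}$ are below $-T_k$. On $\Omega_n$ we have $|Y_i-Z_i|\le n\|\beta\|\le T_k/4$. Each selected index then satisfies $Z_{i-1}<-T_k/2$, and so
$$|Z_i|\le Cn\exp(-\alpha_1T_k/2).$$

Let $t=n^{-(d+1)^2/2}$. By (13) and a union bound, with probability $1-O(1/n)$, every $X_i$ is at distance at least $t$ from the span of any $d-1$ other regressors. The column norms of the inverse of a square matrix are the reciprocals of these distances for its rows. Therefore
$$\|\check\beta-\beta\|\le Cnt^{-1}\exp(-\alpha_1T_k/2)<1/T_k.$$

*(iii)* Let $t=T_{k-1}^{-1/2}$ and $\|\beta-\beta'\|\le t^2$. Given the regressors, $\{Y_i\}$ is a Markov chain with transition laws $N\{X_i^T\beta,\sigma^2(Y_{i-1}-X_{i-1}^T\beta)\}$. Since $\log\sigma$ is Lipschitz, the total variation distance between the transitions under $\beta$ and $\beta'$ is at most
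$$\min\{1,\|X_i\|t^2/\sigma(Z_{i-1})\}+C\|X_{i-1}\|t^2,\qquad Z_{i-1}=Y_{i-1}-X_{i-1}^T\beta.$$
Its mean under $\beta$ is at most $P\{\sigma(Z_0)<t\}+Ct$. The same bound holds for the initial laws, because $f_\sigma=E\phi_{\sigma(Z_0)}$.

For large $k$, $\sigma(Z_0)<t$ implies $|Z_0|>T_{k-3}$. Coupling the two chains step by step and using Lemma 4, we obtain
$$d_{\rm TV}(P_\beta,P_{\beta'})\le Cn2^{-k}.$$

For large $k$, the ball $\mathcal B$ contains $2^k$ collinear points $\beta_l$ with spacing $2/T_k$, all within $t^2$ of each other. The events $\{\|\tilde\beta-\beta_l\|<1/T_k\}$ are disjoint, so one of them has $P_{\beta_1}$-probability at most $2^{-k}$. Its probability under the corresponding $P_{\beta_l}$ is at most $2^{-k}+Cn2^{-k}$. □

**Proof of Proposition 1.** Let $\kappa>0$ solve $E(\alpha_1e_1^2)^{\kappa/2}=1$. Since $\alpha_1>1$, we have $\kappa<2$. The Kesten–Goldie theorem [Goldie (1991), Theorem 4.1], applied to $Z_i^2=\alpha_1e_i^2Z_{i-1}^2+\alpha_0e_i^2$, gives $P(|Z_0|>x)\sim c_0x^{-\kappa}$ with $c_0>0$.

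Choose $a$ with $3/(4+4\kappa)<a<1/(2\kappa)$, and then $s\in(0,\kappa)$ with $a(1+s)>3/4$. Inequality (6) holds for this $s$. Put
$$y=n^a,\qquad x=y/\log^2n,\qquad Q(v)=P(v|e_1|>y).$$
The mass that $\hat f_{\rm HZ}$ gives to $\{|z|>y\}$ is $n^{-1}\sum_iQ(\hat\sigma(Z_{i-1}))$. We compare its $i$th term with $Q(|Z_i|)$. We may assume that $\max_{1\le i\le n}|e_i|\le\log n$, since the complement has probability smaller than every power of $1/n$.

If $|Z_{i-1}|\le x$, then $\hat\sigma(Z_{i-1})$ and $|Z_i|$ are at most $Cy/\log n$. Both values of $Q$ are then at most $\exp(-c\log^2n)$. If no other lagged value lies in the kernel window of $Z_{i-1}$, then $\hat\sigma(Z_{i-1})=|Z_i|$.

In the remaining case, $i-1$ belongs to a pair $k<l$ with $|Z_k|,|Z_l|>x/2$ and $|Z_k-Z_l|\le Ch_n$. We have $\phi_v(z)\le Cv^s|z|^{-1-s}$, and (6) gives $E[\sigma^s(Z_{l-1})\mid Z_k]\le C(1+\lambda^{l-k}|Z_k|^s)$. The expected number of such pairs is therefore at most
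$$Ch_nx^{-1-s}\big(n^2x^{-\kappa}+nx^{s-\kappa}\big)=o(ny^{-\kappa}).$$

It follows, by dominated convergence in the last step, that
$$E\int_{|z|>y}\hat f_{\rm HZ}=EQ(|Z_0|)+o(y^{-\kappa})=\{c_0E|e_1|^\kappa+o(1)\}\,y^{-\kappa}.$$
Since $0<\kappa<2$, we have $E|e_1|^\kappa<1$, whereas the true mass is $\{c_0+o(1)\}y^{-\kappa}$. The risk is thus at least $cn^{-a\kappa}$, and $a\kappa<1/2$. □
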